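# Finite-size and truncation errors in the self-diffusion of interacting Brownian particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two biases in the self-diffusion coefficient computed from $N$ Brownian particles in a periodic box: the truncation of the Green–Kubo integral at a time $\tau$, and the finite size of the box. Time is continuous, the dimension is $d\ge3$, and the pair potential is of smoothly truncated Lennard-Jones type. If equilibrium fluctuations have the central limit scaling, we prove that the force autocorrelation is $O(t^{-1-d/2+\varepsilon})$ uniformly in $N$, so that the truncation error is $O(\tau^{-d/2+\varepsilon})$. If moreover local equilibrium averages have corrections of order $1/N$, the finite-size error is $O(N^{-1+\varepsilon})$. Both assumptions are static. We verify them for repulsive potentials at low density, and show in that case that the decay exponent cannot be improved uniformly over compact ranges of densities.

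---

Transport coefficients describe infinite systems over infinite times, whereas a molecular simulation follows finitely many particles for a finite time. Besides statistical noise, a computed self-diffusion coefficient therefore carries three systematic errors, due to (i) the time step $\Delta t$, (ii) the truncation time $\tau$, and (iii) the number $N$ of particles. Fathi, Homman and Stoltz [6] proved that the first one is of order $\Delta t$ for the Smart MC scheme, with a smooth potential and fixed $N$; see [7] for more accurate schemes. Their analysis rests on a spectral gap, which closes as the box grows, so it does not control the other two errors. In their simulation of 20 solvated particles, they also noticed that the force autocorrelation is not a single exponential.

The purpose of this article is to bound errors (ii) and (iii), for the continuous-time dynamics with a singular finite-range potential in dimension $d\ge3$. We obtain the bound $\tau^{-d/2+\varepsilon}+N^{-1+\varepsilon}$ under two assumptions on the Gibbs measure, which we prove for dilute repulsive fluids. Nothing is assumed about the relaxation of the dynamics.

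Earlier rigorous work gives (i) invariance principles for a tagged Brownian particle, without rates [4, 19]; (ii) convergence of finite-volume self-diffusion coefficients, without rates [15, 17], and heat kernel bounds [9], for exclusion processes; (iii) an algebraic finite-volume rate, with an unspecified exponent, for the *bulk* diffusion of uniformly elliptic models with a Poisson equilibrium [8]. The last paper names the tagged particle as a direction for further work. To our knowledge, no rate was known for Brownian particles interacting through a pair potential. Our exponents match the $t^{-5/2}$ tail found by two-body calculations for dilute hard spheres [1, 13], and the $1/N$ correction assumed in simulations [23].

The proofs borrow several ideas. Improving an exponent from scale to scale through locality and concentration comes from quantitative homogenization in static media [2, 10, 11], where the analogous exponents are known. To obtain locality in a moving, interacting medium, we use Chebyshev polynomials, as Carne did for random walks [3] and Gosset and Huang for frustration-free Hamiltonians [12]. For lattice gases with product equilibria, such locality was obtained differently in [14]. We also use time reversal [18], and exchanges of labels in the spirit of [20].

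Section 1 introduces the model and the assumptions. Section 2 states the error estimates, and Section 3 treats dilute repulsive fluids. Section 4 lists what remains open. All proofs are in Section 5.

## 1. Description of the model

### 1.1. Brownian dynamics

Fix $d\ge3$ and a density $\rho>0$. We place $N$ particles on the torus of side $L=(N/\rho)^{1/d}$, with energy $V(q)=\sum_{i<j}v(|q_i-q_j|)$. The inverse temperature is absorbed in $v$. The function $v$ is smooth on $(0,\infty)$ and vanishes for $r\ge1$. For some $m>d$ and all small $r$, it satisfies
$$v(r)\ge cr^{-m},\qquad v'(r)\le0,\qquad |v^{(j)}(r)|\le Cr^{-m-j}\quad(j=0,1,2).$$
For $d=3$ this covers the smoothly truncated Lennard-Jones potential at any temperature.

Let $\mu_n\propto e^{-V}$ be the Gibbs measure of $n$ particles in this box. The dynamics
$$dq_t=-\nabla V(q_t)\,dt+\sqrt2\,dW_t,\qquad q_0\sim\mu_N,$$
is reversible and has no collisions. We always take $N$ larger than a constant.

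### 1.2. Self-diffusion and its estimators

Let $Q_t$ be the unperiodized trajectory and $X_t=Q_{1,t}-Q_{1,0}$. The force autocorrelation and the two estimators are
$$\mathcal C_N(t)=\frac{\mathbb E[\nabla V(q_t)\cdot\nabla V(q_0)]}{dN},\qquad \mathcal D_N^{\rm GK}(\tau)=1-\int_0^\tau\mathcal C_N,\qquad \mathcal D_N^{\rm E}(\tau)=\frac{\mathbb E|X_\tau|^2}{2d\tau}.$$
By reversibility, $\mathcal C_N$ is nonnegative and nonincreasing. Both estimators decrease to the self-diffusion $\mathcal D_N\in[0,1]$ of the periodic system, and
$$\mathcal D_N^{\rm E}(\tau)-\mathcal D_N=\int_0^\infty\min(1,t/\tau)\,\mathcal C_N(t)\,dt.\tag{1}$$

### 1.3. Assumptions on the equilibrium measure

The environment of the first particle is $\eta=(y_2,\dots,y_N)$, with $y_k=q_k-q_1$. Write $\langle\cdot\rangle$ for the expectation under $\mu_{N-1}$. The law of $\eta$ is $a\,\mu_{N-1}$, where
$$a=e^{-U}/\langle e^{-U}\rangle,\qquad U(\eta)=\sum_kv(|y_k|).$$
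We use the two norms $[f]_p=\langle|f|^p\rangle^{1/p}$ and $\|f\|_p=\langle a|f|^p\rangle^{1/p}$. Spatial averages are denoted by $g*f(\eta)=\int g(x)f(\eta-x)\,dx$. A function is *$r$-local* if it depends only on the set of particles in the ball $B_r$ centered at $0$.

**(H1) Normal fluctuations.** For each even $p\ge2$ and each $p'>p$, there is $K$, independent of $N$, such that
$$[g*(f-\langle f\rangle)]_p\le K(r/R)^{d/2}[f]_{p'}$$
whenever $1\le r\le R\le L$, $f$ is $r$-local, $g$ is supported in a cube of side $R$, and $|g|\le R^{-d}$.

**(H2) Static finite-size corrections.** For each $p>1$, there is $K$ such that, for $N'\ge N$, $1\le r\le L/2$ and every $r$-local $f$,
$$|\langle f\rangle-\langle f\rangle'|\le K(r/L)^d\big([f]_p+[f]'_p\big).$$
Here primes refer to the system of size $N'$ at the same density.

## 2. A priori error estimates on the self-diffusion

Two estimates replace the spectral gap. They hold at every density and temperature, without (H1) or (H2). The first says that, at time $s$, the quantities
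$$\phi_s(\eta)=\mathbb E[X_s\mid\eta_0=\eta],\qquad b_s(\eta)=\mathbb E[X_s\otimes X_s\mid\eta_0=\eta]$$
only feel the environment up to a distance of about $\sqrt s$.

**Lemma 1.** *For each $\varepsilon>0$ there is $K$ with the following property. Let $T\ge1$, $0\le s\le T$ and $r=KT^\varepsilon\sqrt{1+s}$. There are $r$-local functions $\widetilde\phi_s,\widetilde b_s$, bounded by $Kr^2$ and independent of $N$ and $\rho$, such that, for every $A$ and whenever $L\ge10r$,*
$$\|\phi_s-\widetilde\phi_s\|_2+\|b_s-\widetilde b_s\|_2\le K_{\varepsilon,A}T^{-A}.$$

The second says that the force decorrelates after a time of about $L^2$, even if the configuration as a whole relaxes much more slowly.

**Lemma 2.** *There is $c>0$ such that $\mathcal D_N\ge c$. For every $A\ge1$, $\mathcal C_N(t)\le K_A(L^2/t)^A$. The constants do not depend on $N$.*

### 2.1. Error estimates for the Green–Kubo formula

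**Theorem 1.** *Assume (H1) and let $0<\varepsilon<1/2$. There is $K$, independent of $N$, such that for $t\ge0$ and $\tau\ge1$,*
$$0\le\mathcal C_N(t)\le K(1+t)^{-1-d/2+\varepsilon},\qquad 0\le\mathcal D^{\rm GK}_N(\tau)-\mathcal D_N\le K\tau^{-d/2+\varepsilon}.$$

### 2.2. Error bounds on the Einstein formula

Under (H1), Theorem 1 and (1) give, uniformly in $N$,
$$\mathcal D_N^{\rm E}(\tau)=\mathcal D_N+\frac{\mathcal A_N}{\tau}+O(\tau^{-d/2+\varepsilon}),\qquad 0<\mathcal A_N=\int_0^\infty t\,\mathcal C_N(t)\,dt\le K.$$
Dividing the mean square displacement by the time thus leaves a $1/\tau$ term. Its slope between $\tau$ and $2\tau$, which is $2\mathcal D_N^{\rm E}(2\tau)-\mathcal D^{\rm E}_N(\tau)$, satisfies the same error bound as the Green–Kubo formula.

### 2.3. Error due to the size of the box

**Theorem 2.** *Assume (H1) and (H2). Then $\mathcal D_N$ converges to a limit $\mathcal D_\infty>0$. For $0<\varepsilon<1/2$, there is $K$ such that, for all $N$ and $\tau\ge1$,*
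$$|\mathcal D_N-\mathcal D_\infty|\le KN^{-1+\varepsilon},\qquad |\mathcal D_N^{\rm GK}(\tau)-\mathcal D_\infty|\le K\big(\tau^{-d/2+\varepsilon}+N^{-1+\varepsilon}\big).$$

In particular, the same value is reached however $N$ and $\tau$ tend to infinity. The two error terms balance when $\tau$ is about $L^2$.

## 3. The case of dilute repulsive fluids

**Theorem 3.** *Suppose that $v\ge0$. There is $\rho_0>0$, depending only on $d$, such that:*

*(i) For $0<\rho\le\rho_0$, (H1) and (H2) hold, and hence so do Theorems 1 and 2, with constants locally uniform in $\rho$.*

*(ii) There is a compact interval $I\subset(0,\rho_0]$ such that, for each $\varepsilon>0$ and all large $t$,*
$$\sup_{\rho\in I}\ \liminf_{N\to\infty}\mathcal C_N(t)\ge t^{-1-d/2-\varepsilon}.$$

## 4. Possible work tracks

We expect (H1) and (H2) to hold in the fluid phase away from phase transitions, also for potentials with an attractive part. We have not proved this. We also do not remove the losses $\varepsilon$, or prove a lower bound on the finite-size error. Finally, a bound on the total bias would require a time-step estimate uniform in $N$, which is not addressed here.

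## 5. Proof of the results

Constants $C,c$ may change from line to line. They do not depend on $N$, and they are locally uniform in $\rho$ when those of (H1) and (H2) are. We fix a smooth nonincreasing function $\zeta$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, with $|\zeta'|\le2$.

### 5.1. Notation and preliminary estimates

On functions of $\eta$, the derivative with respect to $q_1$ is $D=-\sum_k\nabla_{y_k}$. Set $\nabla_\eta=(\nabla_{y_k})_k$ and $\nabla=(D,\nabla_\eta)$, and identify $\ell\in\mathbb R^d$ with $(\ell,0)$. The force on the first particle is $F=-DU$, so $Da=aF$.

Let $\mathcal L_0$ be the generator of the other $N-1$ particles on their own. The operators
$$H_0=-D^2-\mathcal L_0,\qquad H=H_0-F\cdot D+\nabla_\eta U\cdot\nabla_\eta$$
are self-adjoint for $[\cdot]_2$ and $\|\cdot\|_2$ respectively. Their forms are $[\nabla\psi]_2^2$ and $\mathcal E(\psi)=\|\nabla\psi\|_2^2$, and $\eta_t$ has generator $-H$. Domains cause no difficulty: collisions have zero capacity, and at fixed $N$ the functions $a$ and $a|\nabla_\eta U|^2$ are bounded, with bounded gradients.

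We write $S_t=e^{-tH_0}=\gamma_t*e^{t\mathcal L_0}$, where $\gamma_t$ is the Gaussian density of covariance $2t\,\mathrm{Id}$. For a unit vector $\ell$, let $u_t=e^{-tH}(\ell\cdot F)$. By cubic symmetry,
$$\mathcal C_N(2t)=\|u_t\|_2^2,\qquad \ell\cdot\phi_t=\int_0^tu_s\,ds.$$

**Time reversal.** The process $q_{s-\sigma}$ solves the same equation as $q_\sigma$, with a Brownian motion $\widehat W$. Stratonovich integrals change sign under reversal. Hence, for a vector field $\xi$,
$$\int_0^s\xi\circ dQ=M+\int_0^s\mathrm{div}_\mu\xi\,d\sigma=-\widehat M-\int_0^s\mathrm{div}_\mu\xi\,d\sigma=\frac{M-\widehat M}2.\tag{2}$$
Here $M=\sqrt2\int_0^s\xi\cdot dW$, $\widehat M$ is its reversed analogue, and $\mathrm{div}_\mu\xi=\mathrm{div}\,\xi-\nabla V\cdot\xi$. In particular, $X_s=(W_{1,s}-\widehat W_{1,s})/\sqrt2$ has Gaussian tails. Thus $\|\phi_s\|_p\le C_p\sqrt s$ and $\|b_s\|_p\le C_ps$.

**Moments.** For a cube $\square$ of side 20, let $n_\square$ be the number of particles in it, and let $h_\square$ be the sum of $|y_j-y_k|^{-m}$ over its pairs. Cutting $\square$ into at most $n_\square/2$ equal cubes shows that
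$$n_\square^{1+m/d}\le C(1+h_\square).\tag{3}$$
The next lemma is a canonical version of a standard superstability bound; compare [16].

**Lemma 3.** *For $n\le N$, $\int e^{ch_\square}d\mu_n\le C$. For any configuration $\eta$ of at most $N$ particles, $L^{-d}\int e^{-U(\eta-x)}dx\ge c$.*

*Proof.* At least half of the points $x$ are at distance at least $c$ from all particles and have at most $C$ particles within distance 1. This proves the second claim. It also gives $Z_n\ge(cL^d)^kZ_{n-k}$ for the partition functions.

Since $v\ge c r^{-m}-C$ and $m>d$, (3) shows that the energy of the pairs with at least one particle in $\square$ is at least
$$c_1h_\square-\frac{c_1}{2\cdot3^d}\sum_{\square'}h_{\square'}-C,$$
for some $c_1>0$, where $\square'$ runs over the adjacent cubes. Let $\Lambda=\max_{n\le N}\int e^{c_1h_\square}d\mu_n$, which is finite for small $c_1$. Decompose according to the number $k$ of particles in $\square$. Hölder's inequality and translation invariance give $\Lambda\le C\sum_k\frac{C^k}{k!}\Lambda^{1/2}$. ∎

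Consequently $c\le\langle e^{-U}\rangle\le C$. Also, the product of $a$ with any polynomial in $|\nabla U|$ and $|\nabla^2U|$ has bounded moments of all orders.

**Polynomial bookkeeping.** Let $T$ be a large parameter.

- A random variable is *tempered* if, for some $K$, its $L^p$ norms are at most $C_pT^K$ for all $p<\infty$. The default measure is $\mu_{N-1}$; we say *$a$-tempered* for $a\mu_{N-1}$.
- We write $x\prec y$ if $x\le C_{\varepsilon,A}(T^\varepsilon y+T^{-A})$ for all $\varepsilon,A>0$. For a random variable, this refers to each of its $L^p$ norms.
- *Negligible* means $\prec0$.

By interpolation with a fixed higher norm, the norms of a tempered variable at two close enough exponents agree up to a factor $T^\varepsilon$ and an error $T^{-A}$. We use this freely. For instance, $\|f\|_2\prec[f]_2$ for tempered $f$, and $[a\psi]_2\prec\|\psi\|_2$ for $a$-tempered $\psi$.

### 5.2. Proof of Lemma 1

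Set $M=2T^{\varepsilon/K_0}$, $n=1+\lfloor s\rfloor$ and $R=M^{K_0}\sqrt n$, where $K_0$ is a large constant independent of $\varepsilon$. Let $f(q)=f_0(q_1)$, where $f_0(x)$ is $\zeta(4|x|/R)$ times a monomial of degree 1 or 2. Let $P_t$ be the semigroup of $q_t$, and put $|g|_*=\sqrt N\|g\|_{L^2(\mu_N)}$, so that $|f|_*\le R^C$.

**Two modified dynamics.** Let $(\pi_z)_{z\in\mathbb Z^d}$ be a smooth partition of unity, made of translates of a function supported in $B_{\sqrt d}$. Let $\chi$ be a smooth compactly supported cutoff equal to 1 on $B_{\sqrt d+2}$. With $\chi_j=\chi(q_j-z)$, define
$$G_z=\frac1M\sum_j\chi_j^2+\sum_{j\ne k}\chi_j^2\chi_k^2\,\zeta(M^2|q_j-q_k|^2).$$
Where $G_z\le2$, the ball $z+B_{\sqrt d+2}$ holds at most $2M$ particles, at mutual distances at least $1/M$. There we also have
$$|\nabla_jG_z|\le CM^2\chi_j,\qquad |\nabla_j^2G_z|\le CM^3,\qquad |\nabla_j\nabla_kG_z|\le CM^2\chi_j\chi_k\quad(j\ne k).$$
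So the gradient of $G_z$ and the operator norm of its Hessian are at most $M^C$ on that set. Define
$$\lambda_i=\sum_{|z|\le R}\pi_z(q_i)\zeta(G_z),\qquad\lambda_i'=1-\sum_{|z|\le R}\pi_z(q_i)\big(1-\zeta(G_z)\big).$$
Then $0\le\lambda_i\le\lambda_i'\le1$, and $\lambda_i=\lambda_i'$ if $|q_i|\le R-\sqrt d$.

Let $P_t^{\rm loc}$ and $P_t'$ be the self-adjoint semigroups on $L^2(\mu_N)$ with forms $\sum_i\int\lambda_i^2|\nabla_ig|^2d\mu_N$ and $\sum_i\int\lambda_i'^2|\nabla_ig|^2d\mu_N$. The first is the semigroup of
$$dq_i=\mathsf b_i\,dt+\sqrt2\lambda_i\,dW_i,\qquad\mathsf b_i=\nabla_i(\lambda_i^2)-\lambda_i^2\nabla_iV.\tag{4}$$
This equation has smooth coefficients. It ignores and freezes the particles outside $B_{R+C}$.

**Comparison of $P$ and $P'$.** Let $Z=\prod_{|z|\le R}\zeta(2G_z)$, so that all $\lambda_i'$ equal 1 on its support. Let $\mathcal L$ be the generator of $P_t$. By Lemma 3, the functions $1-Z$, $|\nabla Z|$ and $\mathcal LZ$ are negligible under $\mu_N$. If $Y$ is one of them, symmetry in the labels shows that
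$$|YP_\sigma f|_*^2\le\int Y^2\,P_\sigma\Big(\sum_if_0(q_i)^2\Big)d\mu_N$$
is negligible. The function $g_\sigma=ZP_\sigma f$ solves weakly
$$\partial_\sigma g=\mathcal L'g-2\,\mathrm{div}_\mu(P_\sigma f\,\nabla Z)+(\mathcal LZ)P_\sigma f,$$
where $\mathcal L'$ generates $P'$. The energy estimate for $g_\sigma-P_\sigma'g_0$ then shows that $|P_sf-P_s'f|_*$ is negligible.

**Comparison of $P'$ and $P^{\rm loc}$ at short times.** The quantities $|\mathsf b_i|$, $|\nabla\mathsf b_i|$ and $|\nabla\lambda_i|$ are at most $M^C$. They involve only particles within distance $C$ of $q_i$. Like $\lambda_i$, they vanish for all but $CM$ particles in any unit ball.

Choose $\varphi\ge0$ with bounded first and second derivatives, equal to $0$ on $B_{R/2}$ and to $R/4$ outside $B_{R-\sqrt d}$. Let $\xi$ solve the linearization of (4). By Itô's formula, $Y=\sum_ie^{-\varphi(q_i)}|\xi_i|^2$ has drift at most $M^CY$. Therefore
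$$\sum_{i:\,|q_i|\ge R-\sqrt d}|\nabla_iP_\sigma^{\rm loc}f|^2\le R^Ce^{M^C\sigma-R/4}.$$
The left side vanishes unless $q_1\in B_{R+C}$. The energy estimate for the difference of the two evolutions now gives
$$|P_t'f-P_t^{\rm loc}f|_*^2\le N\int_0^t\!\!\int\sum_i(\lambda_i'^2-\lambda_i^2)|\nabla_iP_\sigma^{\rm loc}f|^2\,d\mu_N\,d\sigma\le R^Ce^{M^Ct-R/4}.\tag{5}$$

**From short to long times.** Let $\Sigma_n$ be a simple random walk and $\mathsf T_j$ the Chebyshev polynomials. Then $x^n=\mathbb E\,\mathsf T_{|\Sigma_n|}(x)$, as one sees by setting $x=\cos\theta$. Keep only the terms with $|\Sigma_n|\le k=\lceil M\sqrt n\rceil$. The resulting polynomial has degree at most $k$ and is within $2e^{-M^2/2}$ of $x^n$ on $[-1,1]$. The absolute values of its coefficients sum to at most $3^k$.

Apply this polynomial to the self-adjoint contractions $P'_{s/n}$ and $P^{\rm loc}_{s/n}$. Only times $t\le k$ occur, so (5) gives
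$$|P_s'f-P_s^{\rm loc}f|_*\le R^C\big(e^{-M^2/2}+3^ke^{M^Ck-R/8}\big).$$
This is negligible once $K_0$ is large.

Finally, under $\mu_N$ the position $x=q_1$ is uniform and independent of $\eta$. By the Gaussian tails of $X_s$, the average of $P_sf(x,\eta+x)$ over $x\in B_1$ equals a component of $\phi_s$ or of $b_s$, up to a constant and a negligible error. The same average of $P_s^{\rm loc}f$ is $2R$-local and does not depend on $N$ or $\rho$. ∎

### 5.3. Proof of Lemma 2

The weight $a$ vanishes so fast at collisions that $1/a$ is not integrable. We get around this by opening a small hole around the first particle.

**Lemma 4.** *There are a linear map $\psi\mapsto\psi^\sharp$ and a $C$-local weight $w\ge1$, with $[w]_p+[\nabla w]_p\le C_p$ for all $p$, such that for $\ell\in\mathbb R^d$ and $p\ge1$,*
$$\langle w^{-1}|\ell+\nabla\psi^\sharp|^2\rangle\le\|\ell+\nabla\psi\|_2^2,\qquad\langle w^{-1}a|\psi-\psi^\sharp|^2\rangle\le\mathcal E(\psi),\qquad\langle w^{-1}|\psi^\sharp|^p\rangle\le\|\psi\|_p^p.$$

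For a unit vector $\ell$, the spectral theorem gives $\mathcal D_N=\inf_\psi\|\ell+\nabla\psi\|_2^2$. Since $\langle D\psi^\sharp\rangle=0$, the Cauchy–Schwarz inequality yields $\mathcal D_N\ge1/\langle w\rangle$.

By Hölder's inequality, $[D\psi^\sharp]_p\le C_p\mathcal E(\psi)^{1/2}$ for $p<2$. Hence, for any probability density $g$,
$$\|\psi-g*\psi^\sharp\|_p\le C_p\Big(1+\int|x|g(x)\,dx\Big)\mathcal E(\psi)^{1/2},\qquad1\le p<2.\tag{6}$$
If $g$ is uniform on the box, then $g*\psi^\sharp$, seen as a function of $q$, does not depend on $q_1$. So every translation invariant $f(q)$ is within $C_pL\,\mathcal E(f)^{1/2}$, in $L^p(\mu_N)$, of a function independent of $q_1$. The same holds for $q_2$.

Add a particle $z$ to the box, with $(q,z)\sim\mu_{N+1}$. Displaying only the first two arguments of $f$,
$$f(q_1,q_2)-f(q_2,q_1)=[f(q_1,q_2)-f(z,q_2)]+[f(z,q_2)-f(z,q_1)]+[f(z,q_1)-f(q_2,q_1)].$$
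Each bracket changes one argument only. By Lemma 3, the $N$-particle marginals of $\mu_{N+1}$ have a density with respect to $\mu_N$ which is bounded below and has bounded moments. So exchanging two labels changes $f$ by at most $C_pL\,\mathcal E(f)^{1/2}$ in $L^p(\mu_N)$, for every $p<2$.

Take $f=u_t$. The $N$ functions obtained by exchanging the labels $1$ and $j$ sum to zero, because the forces do. Thus $\|u_t\|_p\le C_pL\,\mathcal E(u_t)^{1/2}$. Interpolating with $\|u_t\|_4\le C$, we find that $y=\|u_t\|_2^2$ satisfies $y^{1+1/A}\le-C_AL^2y'$. Integration proves Lemma 2. ∎

*Proof of Lemma 4.* Let $n$ be the number of particles in $B_4$, and set
$$h=1+\sum_{j<k}\zeta(|y_j|/4)\,\zeta(|y_k|/4)\,|y_j-y_k|^{-m}.$$
As in (3), $n^{1+m/d}\le Ch$. So there is $\delta>0$ such that $n^2+nh^{m\delta}\le Ch^{1-\delta}$.

For $0\le\theta\le1/4$, let $\Phi_\theta$ move each particle by $y\mapsto y+\theta\zeta(|y|)y/|y|$. This map is injective. Its differential is symmetric, with one eigenvalue in $[1-2\theta,1]$ and $d-1$ equal eigenvalues that are at least 1. Two facts follow:

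- Distances are multiplied by at least $1-2\theta$.
- Since $d\ge3$, the total Jacobian satisfies $J_\theta\ge2^{-n}\max(1,\|d\Phi_\theta\|^2)$.

The assumptions on $v$ give $v(r')\le v(r)+C\theta r^{-m}+C$ for $r'\ge(1-2\theta)r$. Put $\theta_0=h^{-\delta}/8$. For $\theta\le2\theta_0$,
$$V\circ\Phi_\theta\le V+Ch^{1-\delta},\qquad U\circ\Phi_\theta\le\min(U+Cn,\ Cn\theta^{-m}).$$
Changing variables at fixed $\theta$, we obtain for all $G\ge0$
$$\Big\langle\big(\mathbf 1_{\theta_0\le\theta\le2\theta_0}+a\mathbf 1_{\theta\le2\theta_0}\big)e^{-Ch^{1-\delta}}J_\theta\;G\circ\Phi_\theta\Big\rangle\le\langle aG\rangle.\tag{7}$$

Define $\psi^\sharp(\eta)=\int_1^2\psi(\Phi_{\sigma\theta_0(\eta)}\eta)\,d\sigma$. The sets $\{y_k=0\}$ have codimension $d$ and do not affect weak derivatives. The chain rule and Jensen's inequality give
$$|\ell+\nabla\psi^\sharp|^2\le\frac{C^{n+1}(1+|\nabla h|^2)}{\theta_0}\int_{\theta_0}^{2\theta_0}J_\theta\,|\ell+\nabla\psi|^2\circ\Phi_\theta\,d\theta,$$
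$$|\psi-\psi^\sharp|^2\le n\int_0^{2\theta_0}|\nabla\psi|^2\circ\Phi_\theta\,d\theta,\qquad|\psi^\sharp|^p\le\frac1{\theta_0}\int_{\theta_0}^{2\theta_0}|\psi|^p\circ\Phi_\theta\,d\theta.$$
With $w=(1+|\nabla h|^2)e^{C'h^{1-\delta}}$ and $C'$ large, the three inequalities follow by integrating (7) in $\theta$. Lemma 3 bounds the moments of $w$ and $\nabla w$. ∎

### 5.4. Proof of Theorem 1

Throughout this subsection, $T\le L^2$. We write $\mathcal D(t)=\mathcal D_N^{\rm E}(t)$ and $\Gamma(s,t)=\mathcal D(s)-\mathcal D(t)$.

A tempered function $f$ has *range $r\ge1$* if, for each $\varepsilon$, it is at a negligible $L^1$ distance from a $C_\varepsilon rT^\varepsilon$-local function. By Lemma 1, the functions $a\phi_s$, $a\phi_s\otimes F$ and $ab_s$ have range $\sqrt{1+s}$ for $s\le T^2$. (When $L$ is too small for Lemma 1 to apply, the claim is trivial.)

Replace such an $f$ by its conditional expectation given the particles in the corresponding ball, and cut $\gamma_t$ into cubes of side $\sqrt t$. Then (H1) gives
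$$[\gamma_t*(f-\langle f\rangle)]_p\prec(r^2/t)^{d/4}[f]_p\qquad(p\text{ even},\ t\le L^2).\tag{8}$$

Write $\ell+\psi$ for the function $\ell\cdot Q_1+\psi(\eta)$, and put $\mathcal E(\ell+\psi)=\|\ell+\nabla\psi\|_2^2$. We compare the Dirichlet form over a time $s$ with a homogenized form:
$$\mathcal E_s(\ell+\psi)=\frac1{2s}\mathbb E\big(\ell\cdot X_s+\psi(\eta_s)-\psi(\eta_0)\big)^2,\qquad\overline{\mathcal E}_s(\ell+\psi)=\mathcal D(s)[\ell+D\psi]_2^2+[\nabla_\eta\psi]_2^2.$$
The left side of (2) is odd under time reversal, hence orthogonal to the time integral. For $\psi$ in the domain of $H$, this gives
$$\mathcal E_s(\ell+\psi)=\mathcal E(\ell+\psi)-\int_0^s\Big(1-\frac\sigma s\Big)\big\|e^{-\sigma H/2}(\ell\cdot F-H\psi)\big\|_2^2\,d\sigma.$$
By density, $\mathcal E\ge\mathcal E_s\ge\mathcal E_t$ for $s\le t$, so the Cauchy–Schwarz inequality applies to their differences. Moreover,
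$$\mathcal E_s(\psi)\le\frac{\|\psi\|_2^2}s,\qquad(\mathcal E-\mathcal E_s)(\psi)\le s\|H\psi\|_2^2,\qquad|\mathcal E_s(\psi,\chi)|\le\|H\psi\|_2\|\chi\|_2.\tag{9}$$

The next two lemmas are proved at the end of the subsection.

**Lemma 5.** *To each $a$-tempered $\psi$ one can associate a tempered $\overline\psi$ such that $[\overline\psi]_2\le C\|\psi\|_2$ and, up to a negligible term, $[\nabla\overline\psi]_2\le C\mathcal E(\psi)^{1/2}$. Moreover, $\|\psi-S_t\overline\psi\|_2\prec\sqrt t\,\mathcal E(\psi)^{1/2}$ for $\sqrt T\le t\le T^2$.*

**Lemma 6.** *Let $1\le s\le t\le\min(T^2,L^2)$, $|\ell|\le1$, and $\chi=S_tf$ with $f$ tempered. Then*
$$\mathcal E(\chi)\prec[\nabla f]_2^2,\qquad\|\nabla_\eta U\cdot\nabla_\eta\chi\|_2\prec t^{-d/4}[\nabla f]_2,\qquad|\langle(a-1)\chi^2\rangle|\prec t^{-d/4}[f]_2^2,\tag{10}$$
$$\big|(\mathcal E_s-\overline{\mathcal E}_s)(\ell+\chi)\big|\prec\sqrt{s/t}\,\big(|\ell|+[\nabla f]_2\big)^2.\tag{11}$$

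Multiplication by a power of $T$ preserves temperedness. The bilinear versions of these estimates therefore follow by polarization.

**Step 1: a comparison of the forms.** Let $\kappa=1/100$ and $t_j=t_0T^{j\kappa}$, where $t_0\in\{\sqrt T,T\}$ and $t_3\le L^2$. Let $\psi$ be $a$-tempered, and let $\chi=S_{t_3}f$ with $f$ tempered. Put $\psi_1=S_{t_1}\overline\psi$. We claim that, up to a negligible term,
$$\big|\mathcal E_{t_2}(\psi,\chi)-\overline{\mathcal E}_{t_0}(\psi_1,\chi)\big|\le C\mathcal E(\psi)^{1/2}\Big(\Gamma(t_0,t_2)^{1/2}[\nabla\chi]_2+T^{-\kappa/5}[\nabla f]_2\Big).\tag{12}$$
The difference on the left equals
$$\mathcal E_{t_2}(\psi-\psi_1,\chi)-(\mathcal E_{t_0}-\mathcal E_{t_2})(\psi_1,\chi)+(\mathcal E_{t_0}-\overline{\mathcal E}_{t_0})(\psi_1,\chi).$$
By (9) and the two lemmas, the first and third terms are $\prec T^{-\kappa/2}\mathcal E(\psi)^{1/2}[\nabla f]_2$. For the second term, use the Cauchy–Schwarz inequality. Up to negligible terms, (11) and Lemma 5 give
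$$\mathcal E_{t_0}(\psi_1)\le C\mathcal E(\psi),\qquad(\mathcal E_{t_0}-\mathcal E_{t_2})(\chi)\le\Gamma(t_0,t_2)[D\chi]_2^2+CT^{-2\kappa/5}[\nabla f]_2^2.$$
This proves (12). The term containing $\Gamma$ carries no factor $T^\varepsilon$, which the next step requires.

**Step 2: a first algebraic rate.** Take $t_0=T$, assume $t_6\le L^2$, and set
$$t'=t_6^{1+6\kappa},\qquad\Gamma=\Gamma(T,t_6),\qquad\Gamma'=\Gamma(t_6,t').$$
We prove that
$$\Gamma'\le C\Gamma^2+CT^{-c}.\tag{13}$$

Let $\ell$ be a unit vector and $k(x)=(1-e^{-x})/x$. The function
$$\psi=\frac1{t'}\int_0^{t'}\ell\cdot\phi_\sigma\,d\sigma-\frac1{t_6}\int_0^{t_6}\ell\cdot\phi_\sigma\,d\sigma=\frac{k(t_6H)-k(t'H)}H\,\ell\cdot F$$
is $a$-tempered. The spectral theorem and the bound $\int_0^\infty\mathcal C_N\le1$ give
$$\Gamma'=-\mathcal E(\ell,\psi),\qquad\mathcal E(\psi)\le\Gamma'\le1,\qquad\|H\psi\|_2^2\le1/t_6.$$

We first bound the intermediate frequencies $\omega=(S_{t_3}-S_{t_5})\overline\psi$. Apply (12) to $\chi=(S_{t_3-t_1}-S_{t_5-t_1})\omega$. This function has the form $S_{t_3}f$ with $[\nabla f]_2\le C$, and $[\nabla\chi]_2\le[\nabla\omega]_2$. By Lemma 2,
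$$\overline{\mathcal E}_{t_0}(\psi_1,\chi)=\overline{\mathcal E}_{t_0}(\omega)\ge c[\nabla\omega]_2^2.$$
On the other hand $[\chi]_2\le C\sqrt{t_5}$, so $|\mathcal E_{t_2}(\psi,\chi)|\prec\sqrt{t_5/t_6}$ by (9). Hence
$$[\nabla\omega]_2\le C(\Gamma\Gamma')^{1/2}+CT^{-c}.$$

By (9) and Lemma 5, $\Gamma'=-\mathcal E_{t_4}(\ell,S_{t_3}\overline\psi)+O(T^{-c})$. Write
$$\mathcal E_{t_4}(\ell,S_{t_3}\overline\psi)=\mathcal E_{t_4}(\ell,S_{t_5}\overline\psi)+\mathcal E_{t_2}(\ell,\omega)-(\mathcal E_{t_2}-\mathcal E_{t_4})(\ell,\omega).$$
The first two terms are $O(T^{-c})$ by (11), because $\overline{\mathcal E}_s(\ell,g)=\mathcal D(s)\,\ell\cdot\langle Dg\rangle=0$ for any $g$. The absolute value of the last term is at most
$$\Gamma^{1/2}\mathcal E_{t_2}(\omega)^{1/2}\le\Gamma^{1/2}[\nabla\omega]_2+CT^{-c}.$$
Thus $\Gamma'\le C\Gamma\sqrt{\Gamma'}+CT^{-c}$, which gives (13).

To iterate, let $T_{n+1}=T_n^{1+6\kappa}$, with $T_0\in[2,4]$ chosen so that $T_{n_*}=L^2$ for some $n_*$. Put $x_n=2C\,\Gamma(T_n,T_{n+1})$, with $C$ as in (13). There is a constant $n_0$ such that
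$$x_{n+1}\le\tfrac12x_n^2+\tfrac12T_{n+1}^{-c/2}\qquad(n_0\le n<n_*).$$
Since $\sum_nx_n\le2C$, some $n_1\in[n_0,n_0+4C]$ has $x_{n_1}\le1/2$. Choose $0<c'\le c/2$, independent of $N$, such that $T_{n_1}^{-c'}\ge1/2$. By induction, $x_n\le T_n^{-c'}$ for $n_1\le n\le n_*$.

The remaining tail $\mathcal D(L^{2+12\kappa})-\mathcal D_N$ is $O(L^{-6\kappa})$, by (1) and Lemma 2. Summing, we obtain
$$\mathcal D(t)-\mathcal D_N\le Ct^{-c}\qquad(1\le t\le L^2).\tag{14}$$

**Step 3: improving the exponent.** Suppose that, for some $0\le\alpha<d/4$,
$$\|u_t\|_2\le Ct^{-1/2-\alpha}\qquad(1\le t\le L^2).\tag{15}$$
This holds for $\alpha=0$, since $\mathcal C_N$ is nonincreasing with integral at most 1. It implies $\mathcal E(u_t)^{1/2}\le Ct^{-1-\alpha}$ and $\|Hu_t\|_2\le Ct^{-3/2-\alpha}$.

Let $T\le L^2$ be large. Set $t_0=\sqrt T$, $t_*=T^{4/5}$, $\nu=T^{-1-\alpha}$, and
$$\overline H=-\mathcal D(t_0)D^2-\mathcal L_0,\qquad\chi_\sigma=e^{-(T-\sigma)\overline H}S_{t_*}\overline{u_T}.$$
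Then $[\nabla\overline{u_T}]_2\le C\nu$ and $[\overline H\chi_\sigma]_2\le C\nu/\sqrt{t_*}$. For $T^{9/10}\le\sigma\le T$, put $f_\sigma=S_{t_1}\overline{u_\sigma}$ and decompose
$$\begin{aligned}\frac d{d\sigma}\langle au_\sigma\chi_\sigma\rangle={}&-(\mathcal E-\mathcal E_{t_2})(u_\sigma,\chi_\sigma)-\big(\mathcal E_{t_2}(u_\sigma,\chi_\sigma)-\overline{\mathcal E}_{t_0}(f_\sigma,\chi_\sigma)\big)\\&+\langle a(u_\sigma-f_\sigma)\overline H\chi_\sigma\rangle+\langle(a-1)f_\sigma\overline H\chi_\sigma\rangle.\end{aligned}$$
We bound the four terms by (9), by (12) and (14), by Lemma 5, and by (10), respectively. They are $\prec\sigma^{-1-\alpha}\nu$ times
$$\sqrt{t_2/\sigma},\qquad T^{-c},\qquad\sqrt{t_1/t_*},\qquad t_1^{-d/4}\sqrt{\sigma/t_*}.$$
Each factor is at most $T^{-\delta}$, for some $\delta\in(0,1/10)$ independent of $\alpha$. Lemma 5 also gives
$$\big|\|u_T\|_2^2-\langle au_T\chi_T\rangle\big|\prec T^{-1/10-\alpha}\nu.$$
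With $t=T^{1-\delta/d}$, integration in $\sigma$ yields
$$\|u_T\|_2^2\prec|\langle au_t\chi_t\rangle|+T^{-\delta}t^{-\alpha}\nu.\tag{16}$$

It remains to bound $\langle au_t\chi\rangle$, where $\chi=\chi_t$. Since $\mathcal D(t_0)\ge c$, we can write $\chi=S_{cT}f$, with $f$ tempered and $[\nabla f]_2\le C\nu$. So $D\chi$ and $\mathcal L_0\chi$ are the averages by $\gamma_{cT}$ of mean-zero functions, whose norms are at most $C\nu$ and $C\nu/\sqrt T$. We have
$$\langle au_t\chi\rangle=-\langle(a-1)\,\ell\cdot D\chi\rangle-\mathcal E(\ell\cdot\phi_t,\chi).$$
The first term is $\prec T^{-d/4}\nu$ by (8).

For the second, cut $\ell\cdot\phi_t=\int_0^tu_\sigma\,d\sigma$ at the times $1,2,4,\dots$. A piece $\psi$ at time scale $s\in[1,t]$ satisfies $\|\psi\|_2\le Cs^{1/2-\alpha}$ and $\mathcal E(\psi)^{1/2}\le Cs^{-\alpha}$. Integration by parts gives
$$\mathcal E(\psi,\chi)=\langle aD\psi\cdot D\chi\rangle-\langle a\psi\,\mathcal L_0\chi\rangle+\langle a\psi\,\nabla_\eta U\cdot\nabla_\eta\chi\rangle.$$
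The smoothed flux
$$j=\gamma_1*(aD\psi)=D\big(\gamma_1*(a\psi)\big)-\gamma_1*(a\psi F)$$
is tempered and has range $\sqrt s$. The inequality $|j|^2\le(\gamma_1*a)\,\gamma_1*(a|D\psi|^2)$ gives $[j]_2\prec s^{-\alpha}$.

Apply (8) to $j$ for the first term, (8) to $a\psi$ for the second, and (10) for the third. Each term is $\prec s^{-\alpha}(s/T)^{d/4}\nu$. Summing over the pieces and returning to (16),
$$\|u_T\|_2^2\prec t^{-\alpha}(t/T)^{d/4}\nu=T^{-1-2\alpha-\frac\delta d(\frac d4-\alpha)}.$$
Thus (15) holds with $\alpha+\frac\delta{3d}(\frac d4-\alpha)$ in place of $\alpha$. Finitely many iterations bring $\alpha$ as close to $d/4$ as we wish.

This proves the bound on $\mathcal C_N(t)$ for $t\le L^2$. For a small $\varepsilon'>0$, monotonicity extends it to $t\le L^{2+\varepsilon'}$, and Lemma 2 covers all later times. Integration gives the bound on $\mathcal D_N^{\rm GK}$. ∎

We now prove the two technical lemmas.

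*Proof of Lemma 5.* Let $g=\gamma_{\sqrt T}$, $Z=\zeta\big(g*w/(2\langle w\rangle)\big)$, and $\overline\psi=Z\,(g*\psi^\sharp)$. By (8), $1-Z$ and $\nabla Z$ are negligible. By Lemma 4, $\psi^\sharp$ is tempered. For any $G$,
$$Z^2|g*G|^2\le4\langle w\rangle\;g*(w^{-1}|G|^2).$$
Taking $G=\psi^\sharp$ and $G=\nabla\psi^\sharp$ gives the first two bounds. The third follows from (6) and from $[(1-S_t)\overline\psi]_2\le\sqrt t\,[\nabla\overline\psi]_2$. ∎

*Proof of Lemma 6.* Write $\chi=\gamma_{t/2}*k$, where $k=e^{t\mathcal L_0/2}S_{t/2}f$. Then $[\nabla k]_2\le[\nabla f]_2$ and $[\nabla Dk]_2\le Ct^{-1/2}[\nabla f]_2$. A symmetric Markov semigroup satisfies $[tH_0S_tg]_p\le C_p[g]_p$ for $1<p<\infty$, with $C_p$ depending only on $p$ [22]. So $k$, $Dk$ and their images by $H_0$ are tempered. We use two observations.

First, suppose that $0\le\Theta\prec\vartheta$, where $\vartheta\ge T^{-C}$ and $\nabla\Theta$ is tempered. Then
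$$\langle\Theta|\nabla k|^2\rangle\prec\vartheta[\nabla k]_2^2,\tag{17}$$
and the same holds with $Dk$ in place of $k$. Indeed, $\Theta'=(\Theta-T^\varepsilon\vartheta)_+$ and its gradient are negligible. Hence so is
$$\langle\Theta'|\nabla k|^2\rangle=\langle\Theta'kH_0k\rangle-\langle k\,\nabla\Theta'\cdot\nabla k\rangle.$$

Second, for a vector field $G$ and a scalar or matrix field $B$,
$$\big|\langle(\gamma_{t/2}*G)\cdot B\,(\gamma_{t/2}*G)\rangle\big|\le\langle\Theta_B|G|^2\rangle,\qquad\Theta_B=\gamma_{t/4}*|\gamma_{t/4}*B|.\tag{18}$$
To see this, write the two Gaussian variables as $x+z$ and $x-z$, with $x,z$ independent of law $\gamma_{t/4}$, and translate by $x$.

For $B=a-1$, (8) gives $\Theta_B\prec t^{-d/4}$. So (17) and (18) prove the first and third bounds in (10). With $\mathcal N=|\ell|+[\nabla f]_2$, they also give
$$|\langle(a-1)|\nabla_\eta\chi|^2\rangle|\prec t^{-d/4}\mathcal N^2,\qquad\mathcal E(D\chi)\prec\mathcal N^2/t.\tag{19}$$

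For the second bound in (10), let $B=a|\nabla_\eta U|^2$. Only particles in $B_1$ contribute to $\nabla_\eta U$. Jensen's and Hölder's inequalities give
$$\begin{aligned}\|\nabla_\eta U\cdot\nabla_\eta\chi\|_2^2&\le\sum_j\Big\langle|\nabla_{y_j}k|^2\int\gamma_{t/2}(x)B(\eta-x)\mathbf 1_{|y_j-x|\le1}\,dx\Big\rangle\\&\le(Ct^{-d/2})^{1-1/p}\big\langle(\gamma_{t/2}*B^p)^{1/p}|\nabla k|^2\big\rangle.\end{aligned}$$
Apply (17) with $\vartheta=1$ and take $p$ large.

To prove (11), put $g=\ell+D\chi$. The increment of $\ell+\chi$ over $[0,s]$ is $I+I'$, where
$$I=\int_0^sg\circ dQ_1,\qquad I'=\sum_{j\ge2}\int_0^s\nabla_{y_j}\chi\circ dQ_j.$$
By (2), $I=(M-\widehat M)/2$ and $I'=M'+Y=-\widehat M'-Y$, with
$$Y=\int_0^s(\mathcal L_0\chi-\nabla_\eta U\cdot\nabla_\eta\chi)(\eta_\sigma)\,d\sigma.$$
By (10), $\mathbb EY^2\prec s^2\mathcal N^2/t$, and the four martingale terms have second moments $\prec s\mathcal N^2$.

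The terms $M$ and $M'$ are driven by different Brownian motions, so they are orthogonal. The same is true of $\widehat M$ and $\widehat M'$. Therefore $\mathbb E[II']=\frac12\mathbb E[(M+\widehat M)Y]$. Using (19), we find that both $\mathbb E[II']$ and $\mathbb EI'^2-2s[\nabla_\eta\chi]_2^2$ are $\prec s\sqrt{s/t}\,\mathcal N^2$ in absolute value.

Next, (19) gives $\mathbb E|g(\eta_\sigma)-g(\eta_0)|^2\prec s\mathcal N^2/t$ for $\sigma\le s$. Freeze $g$ at $\eta_0$ in $M$ and at $\eta_s$ in $\widehat M$. Then replace $g(\eta_s)$ by $g(\eta_0)$, using $|\widehat W_{1,s}|\prec\sqrt s$. This gives
$$\mathbb E\big(I-g(\eta_0)\cdot X_s\big)^2\prec s^2\mathcal N^2/t.$$
Finally, $\mathbb E(g(\eta_0)\cdot X_s)^2=\langle g\cdot ab_s\,g\rangle$. The field $B=ab_s/(2s)-\mathcal D(s)\,\mathrm{Id}$ has mean zero, range $\sqrt s$ and bounded moments. By (8), $\Theta_B\prec(s/t)^{d/4}$. We conclude by (18), applied to the tempered field $G=\ell+Dk$. ∎

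### 5.5. Proof of Theorem 2

Let $\psi_s=\ell\cdot(\phi_{2s}-\phi_s)$ and $c_0=\int_0^\infty(e^{-x}-e^{-2x})^2x^{-2}dx$. By the spectral theorem and Theorem 1,
$$1-\mathcal D_N=\frac1{c_0}\int_0^\infty\frac{\|\psi_s\|_2^2}{s^2}\,ds,\qquad\frac{\|\psi_s\|_2^2}{s^2}\le\mathcal C_N(2s)\le C(1+s)^{-1-d/2+\varepsilon}.\tag{20}$$
We compare the sizes $N$ and $N'\ge N$, with $L$ the smaller side. In both systems, the ranges $s\le L^{-d}$ and $s\ge L^{2-\varepsilon}$ contribute $O(L^{-d+C\varepsilon})$.

For the remaining $s$, apply Lemma 1 with $T=L^2$ and exponent $\varepsilon/8$. It provides one approximation $\widetilde\psi_s$, valid in both systems, which is $r$-local with $r\le CL^{\varepsilon/4}\sqrt{1+s}$. Up to a negligible error,
$$\|\psi_s\|_2^2=\langle e^{-U}\widetilde\psi_s^2\rangle/\langle e^{-U}\rangle.$$
The function $e^{-U}\widetilde\psi_s^2$ is nonnegative and tempered. For $p$ close to 1, its $L^p$ norm is therefore at most $CL^\varepsilon$ times its mean, up to an arbitrarily high power of $1/L$.

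Apply (H2) to the numerator and the denominator. The integrands in (20) for the two systems then differ by at most
$$CL^{C\varepsilon}\,\frac{(1+s)^{d/2}}{L^d}\,(1+s)^{-1-d/2}=\frac{CL^{-d+C\varepsilon}}{1+s}.$$
Integration gives $|\mathcal D_N-\mathcal D_{N'}|\le CL^{-d+C\varepsilon}$. Hence $\mathcal D_N$ converges at the stated rate. The limit is positive by Lemma 2, and Theorem 1 gives the last estimate. ∎

### 5.6. Proof of Theorem 3

We use the Mayer expansion for nonnegative potentials [21, Chapter 4], in the following form. For a small complex activity $z(x)$ on the torus, the grand canonical partition function satisfies
$$\log\Xi[z]=\sum_{k\ge1}\frac1{k!}\int\varphi_k(x_1,\dots,x_k)\prod_iz(x_i)\,dx_i.$$
The Ursell function $\varphi_k$ vanishes on sets of diameter larger than $k$, and $\int|\varphi_k|\,dx_2\cdots dx_k\le k^{k-2}|B_1|^{k-1}$.

Choose $z_0=z_0(d)$ small. For $|z(x)|\le2z_0$, the clusters of diameter at least $u$ that meet a set $\Lambda$ then contribute $O(|\Lambda|e^{-u})$. Let $\mathbb G$ be the grand canonical measure whose activity $z\le z_0$ gives the infinite-volume density $\rho\le\rho_0=z_0/2$. Its marginal on $\Lambda$ gives to a configuration $\eta$ of $k$ points the weight
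$$z^ke^{-V(\eta)}\,\Xi\big[z\mathbf 1_{\Lambda^c}(x)e^{-U(\eta-x)}\big]\big/\Xi[z].$$
Cancelling common clusters gives two facts.

(a) The joint law on $B_r$ and on a set at distance $u\ge3$ from it has density $\exp(O(r^de^{-u}))$ with respect to the product of the marginals.

(b) The marginals on $B_{L/4}$ for two boxes of sides $L\le L'$ have relative density $\exp(O(e^{-cL}))$.

**Passing to the canonical measure.** We use a local limit argument in the spirit of [5]. Let $n$ be the number of particles, so that $\mu_{N-1}=\mathbb G(\cdot\mid n=N-1)$. Put $\Phi(\theta)=\mathbb G(e^{i\theta(n-N+1)})$. The expansion gives $\mathbb G(n)=N+O(1)$ and, for $|\theta|\le\pi$,
$$e^{-CL^d\theta^2}\le|\Phi(\theta)|\le e^{-cL^d\theta^2},\qquad|\arg\Phi(\theta)|\le C(|\theta|+L^d|\theta|^3).$$
Hence $\int\Phi\ge cL^{-d/2}$ and $|\int\theta\Phi|\le CL^{-3d/2}$.

Let $\Lambda$ be a cube of side $r\in[1,\varepsilon_0L]$, with $\varepsilon_0$ small. For complex $\lambda$ with $\mathrm{Re}\,\lambda\le1/2$ and $|\lambda|\le\pi$, the expansion also gives
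$$\mathbb G(e^{\lambda n}\mid\eta_\Lambda)=\mathbb G(e^{\lambda n})\,e^{\omega(\lambda)},\qquad\omega(\lambda)=\xi\lambda+O(r^d|\lambda|^2),$$
where $\xi=\xi(\eta_\Lambda)$ is real. Since $\mathbb G(e^{\omega(\lambda)})=1$ for real $\lambda$, the variable $r^{-d/2}\xi$ has bounded moments.

The canonical marginal on $\Lambda$ has density $\varrho=\int\Phi e^{\omega(i\theta)}\big/\int\Phi$ with respect to that of $\mathbb G$. We have
$$|e^{\omega(i\theta)}|\le e^{Cr^d\theta^2},\qquad|e^{\omega(i\theta)}-1-i\xi\theta|\le C\theta^2(\xi^2+r^d)e^{Cr^d\theta^2}.$$
It follows that, for all $p$,
$$\varrho\le C,\qquad\|\varrho-1\|_{L^p(\mathbb G)}\le C_p(r/L)^d.\tag{21}$$

**Proof of (H2).** The claim is trivial for $r\ge\varepsilon_0L/2$. Otherwise, by (b), the densities $\varrho,\varrho'$ of the two canonical marginals on $B_r$ both satisfy (21). Moreover,
$$|\varrho-\varrho'|\le(\varrho+\varrho')\big(|\varrho-1|+|\varrho'-1|\big).$$
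Hölder's inequality for the measure $(\varrho+\varrho')\mathbb G$ gives (H2).

**Proof of (H1).** After cutting $g$ into boundedly many pieces, we may assume $r\le R\le\varepsilon_0L/3$. We first work under $\mathbb G$, with $f$ centered. Expand $\mathbb G((g*f)^p)$ as an integral over $x_1,\dots,x_p$, and let $u=\max_i\min_{j\ne i}|x_i-x_j|$.

The expectation of $\prod_if(\eta-x_i)$ is at most $\mathbb G(f^p)$ in absolute value. By (a), it is at most $Ce^{-u/4}\mathbb G(f^p)$ when $u\ge8r$. The set $\{u\le u_0\}$ has relative volume at most $C(u_0/R)^{dp/2}$, since the points then form at most $p/2$ groups. Thus
$$\|g*f\|_{L^p(\mathbb G)}\le C(r/R)^{d/2}\|f\|_{L^p(\mathbb G)}.$$

Now let $f$ be any $r$-local function, and let $\varrho$ be the density on the cube of side $2r$ containing $B_r$. The part $f\mathbf 1_{\varrho\ge1/2}$ has $L^p(\mathbb G)$ norm at most $2[f]_p$. The last estimate, together with the first bound in (21) on a cube of side $3R$, proves (H1) for this part; recentering costs a factor 2. By (21) and Markov's inequality, the other part satisfies $[f\mathbf 1_{\varrho<1/2}]_p\le C(r/L)^d[f]_{p'}$. This proves (i).

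**Proof of (ii).** Take $T=t$, and let $\widetilde\phi=\ell\cdot\widetilde\phi_t$ and $r$ be given by Lemma 1. We test $u_t$ against a density gradient:
$$\psi=\sum_kg(y_k),\qquad g(y)=\ell\cdot y\;\zeta\big(|y|/(2r)\big),\qquad Y=-D\psi=\sum_k\nabla g(y_k).$$
We have $H\psi=H_0\psi+F\cdot Y+\ell\cdot F$ and $u_t=\ell\cdot F-H(\ell\cdot\phi_t)$. Hence, up to a negligible error,
$$\langle au_t\psi\rangle=\langle a(\ell-\widetilde\phi F)\cdot Y\rangle-\langle a\widetilde\phi\;\ell\cdot F\rangle-\langle a\widetilde\phi\,H_0\psi\rangle.\tag{22}$$

Let $N\to\infty$. By (b) and (21), the averages on the right converge to those under the infinite-volume measure $\mathbb G_z$, for which $a=ze^{-U}/\rho$. The cumulant of order $j$ of $\psi$ is $O(r^{j+d})$, and its mean is zero. So $\|\psi\|_2\le Cr^{1+d/2}$ in the limit.

The function $H_0\psi$ has mean zero. Since internal forces cancel, it depends only on particles outside $B_{2r-1}$. By (a), the last term of (22) is negligible.

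The vector $Y$ also has mean zero, and $\nabla g=\ell$ on $B_{2r}$. The derivative $z\partial_z\mathbb G_z(f)$ is the covariance of $f$ with the number of particles. So (a) gives $\mathbb G_z(fY)=\ell\,z\partial_z\mathbb G_z(f)$ for tempered $r$-local $f$, up to a negligible error.

Put $\widetilde{\mathcal D}(z)=\mathbb G_z\big(a(1-\widetilde\phi\,\ell\cdot F)\big)$. This quantity approximates $\mathcal D_N^{\rm GK}(t)$ for large $N$, so it lies in $[0,1]$ up to a negligible error. Since $\widetilde\phi$ does not depend on $z$, the right side of (22) becomes, up to a negligible error,
$$\chi(z)=\frac{z^2}\rho\,\partial_z\Big(\frac{\rho\widetilde{\mathcal D}}z\Big)-1+\widetilde{\mathcal D}=\frac z\rho\,\partial_z(\rho\widetilde{\mathcal D})-1.$$

The pressure $\mathsf p$ satisfies $d\mathsf p=\rho\,dz/z$. Between two densities $\rho_1<\rho_2$, we therefore have
$$\int\chi\,d\mathsf p\le\rho_2-\mathsf p_2+\mathsf p_1+o(1)\qquad(t\to\infty).$$
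The second virial coefficient is positive, so we can fix a small $\rho_2$ with $\mathsf p_2>\rho_2$. We then fix $\rho_1>0$ with $\mathsf p_1<\mathsf p_2-\rho_2$, and set $I=[\rho_1,\rho_2]$.

For each large $t$, some density in $I$ satisfies $|\chi|\ge c$. At that density, the Cauchy–Schwarz inequality gives $\liminf_N\mathcal C_N(2t)\ge cr^{-2-d}$. Since $r\le Ct^{1/2+\varepsilon}$ with $\varepsilon$ arbitrary, this proves (ii). ∎
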